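# Square-Root Regret Against the Convex Bayes Envelope and Coordination-Free Learning in Irreducible Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized algorithms for zero-sum Markov games keep each player's actions private, but their sample complexity bounds assume that both players follow one agreed protocol. We develop a model-free learner whose guarantee holds against every opponent, along one trajectory and without seeing the opponent's actions. We consider tabular games with $S\ge2$ states in which all stationary policies reach every state within a known expected time $L$. For every discount factor $\gamma\in[1/2,1]$, including average reward, a learner with $A$ actions has regret $\widetilde{\mathcal O}(L^{4.5}\sqrt{SAT})$ against the convex Bayes envelope, with the convex hull taken over all frequency vectors. It therefore earns the game value plus a share $\mu\max\{\mu,1-\gamma\}$ of the exploitability of the opponent's empirical policy, where $\mu$ is the smallest stationary probability. In the worst case this share is optimal up to a constant when the model is unknown, whereas a known model allows the share $\mu$. Finally, any two players with such regret bounds, however they were designed, have empirical policies that form an $\epsilon$-Nash equilibrium after $\widetilde{\mathcal O}(\epsilon^{-2})$ rounds. Our conversion from regret to duality gap is tight.

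## 1 Introduction

Two players can learn a zero-sum matrix game without agreeing on anything. Each picks a no-regret algorithm, which protects it against every opponent, and the empirical strategies converge to equilibrium (Freund and Schapire, 1999).

The finite-sample theory of Markov games asks more of the players. Chen, Ma and Zhou (2022) point out that competitors will neither disclose their actions nor readily coordinate their updates. Their stochastic policy extragradient (SPE) algorithm is model-free, private and symmetric, with a reported sample complexity of $\widetilde{\mathcal O}(\epsilon^{-5.5})$ on a Markovian trajectory. However, both players must run SPE with the same regularization, step size and batch schedule. Later bounds also assume a common protocol (Cai et al., 2023; Zhang, 2026).

The obstacle is the lack of a suitable notion of regret. Competing with the best policy in hindsight takes exponentially many samples in the horizon (Tian et al., 2021). Competing with the game value is too weak, since a fixed minimax policy does so and may never punish a mistake. The *convex Bayes envelope* of Mannor and Shimkin (2003) does require mistakes to be punished. They attained it asymptotically, with a known model and observed actions. This leads to the following question.

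- **Q:** *Can a model-free player with private updates attain the convex Bayes envelope at the optimal $\sqrt T$ rate, and how quickly do players with such guarantees reach equilibrium without a common protocol?*

We answer this question under the hitting time assumption of Chen et al. (2022). Their mixing time assumption is not needed. Table 1 in Appendix F compares the guarantees.

### 1.1 Our Contributions

Let $L$ be a known bound on the expected hitting times, $\mu$ the smallest stationary probability, and $\kappa=\max\{\mu,1-\gamma\}$.

- We give a reduction to adversarial bandits that has $\widetilde{\mathcal O}(\gamma^{-1}L^{4.5}\sqrt{SAT})$ regret against the convex Bayes envelope of Section 2.2 (Theorem 1). It makes one bandit update per round. The dependence on $A$ and $T$ is optimal up to logarithms, and the opponent's number of actions does not appear.
- We determine how much of an arbitrary opponent's exploitability a learner can collect (Theorem 2). The best worst-case share is $\Theta(\kappa\mu)$ when the model is unknown, and at least $\mu$ when it is known. For average reward, these shares are $\Theta(\mu^2)$ and $\mu$.
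- We show that any two players with envelope regrets $R_1,R_2$ have empirical policies with duality gap $\mathcal O((R_1+R_2)/(\kappa\mu T))$, after $\widetilde{\mathcal O}(L^2)$ initial rounds (Theorem 3). This gives $\widetilde{\mathcal O}(\epsilon^{-2})$ sample complexity without a common protocol. No learner or output rule can improve the factor $1/(\kappa\mu)$ if only the partner's regret is known.

### 1.2 Other related work

**Arbitrary opponents.** Wei et al. (2017) bound the regret against the average-reward value with observed actions. For episodic games with hidden actions, Tian et al. (2021) obtain regret $\widetilde{\mathcal O}(T^{2/3})$ against the value. Liu et al. (2026a) introduce the stronger empirical Nash value, and Liu et al. (2026b) attain it at rate $\sqrt T$ with a computationally inefficient algorithm. These episodic results need no irreducibility. However, the empirical Nash value falls to the minimax value once the opponent uses a minimax policy in a single episode.

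**Heterogeneous learners.** Sayin and Cetiner (2022) and Arslantas et al. (2023) prove asymptotic convergence within specific families of dynamics. Their players may use different but comparable step sizes if the discount factor is small enough.

**Optimistic value updates.** One bandit per state with a decreasing optimistic critic is the structure of V-learning (Bai et al., 2020; Jin et al., 2021). Liu et al. (2026a) also restart these bandits. Updating only after a significant decrease goes back to delayed Q-learning (Strehl et al., 2006). Our damping step adapts the anchoring of Halpern (1967).

## 2 Background of Markov Game and Bayes Envelope

### 2.1 Two-player zero-sum Markov game

The state space $\mathcal S$ has $S\ge2$ elements, and the action sets $\mathcal A,\mathcal B$ have $A$ and $B$ elements. In round $t=1,2,\dots$, the players see $s_t$ and choose $a_t,b_t$, independently given the past. Then $(r_t,s_{t+1})\in[0,1]\times\mathcal S$ is drawn from a law determined by $(s_t,a_t,b_t)$, with mean reward $r$ and transition kernel $P$. Player 1 receives $r_t$ and player 2 receives $1-r_t$.

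Player 1, the *learner*, sees only states, rewards and its own actions. The opponent may know the model, the learner's algorithm and the whole past. We write $x,y$ for stationary policies and $\tau_s\ge1$ for the number of steps until the next visit to $s$.

**Assumption 1.** *There is a known $L$ such that $\mathbb E^{x,y}_{s'}[\tau_s]\le L$ for all $s,s',x,y$.*

The smallest stationary probability $\mu=1/\sup_{s,x,y}\mathbb E_s^{x,y}[\tau_s]$ lies in $[1/L,1/S]$. Fix $\gamma\in(0,1]$ and put

$$H=\min\{L,(1-\gamma)^{-1}\},\qquad \kappa=\max\{\mu,1-\gamma\}\ge1/H .$$

Let $d_s^{x,y}$ be the normalized discounted state occupancy started from $s$, or the stationary distribution if $\gamma=1$. Splitting the trajectory at its returns to $s$ gives

$$d_s^{x,y}(s)=\Big(\mathbb E_s^{x,y}\sum_{k=0}^{\tau_s-1}\gamma^k\Big)^{-1}\ge\kappa. \tag{1}$$

The normalized value is $\rho^{x,y}(s)=\sum_{s'}d_s^{x,y}(s')\,r(s',x,y)$. For $h\in\mathbb R^{\mathcal S}$, let $Q_h(s,a,b)=r(s,a,b)+\gamma Ph(s,a,b)$. Telescoping gives

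$$\rho^{x,y}(s)=(1-\gamma)h(s)+\sum_{s'}d_s^{x,y}(s')\big[Q_h(s',x,y)-h(s')\big]. \tag{2}$$

Let $\mathcal Th(s)$ be the value of the matrix game $Q_h(s,\cdot,\cdot)$. The operator $\mathcal T$ is monotone and nonexpansive in the maximum norm. There are $h^*$ and a scalar $g^*$ with $\mathcal Th^*=h^*+g^*$, by Shapley (1953) for $\gamma<1$ and by Hoffman and Karp (1966) for irreducible games with $\gamma=1$. By (2), the minimax value is $\rho^*=(1-\gamma)h^*+g^*$.

The *exploitability* of $y$ is $\mathrm{Ex}(y)=\max_{s,x}[\rho^{x,y}(s)-\rho^*(s)]$, and $\mathrm{Ex}(x)$ is defined symmetrically. The duality gap is

$$\mathrm{Gap}(x,y)=\max_{s,x',y'}\big[\rho^{x',y}(s)-\rho^{x,y'}(s)\big]\le \mathrm{Ex}(x)+\mathrm{Ex}(y).$$

For $\gamma<1$, this is $1-\gamma$ times the gap of Chen et al. (2022).

### 2.2 Convex Bayes envelope

For $N\in\mathbb R_+^{\mathcal S\times\mathcal B}$, write $N(s)=\sum_bN(s,b)$. A policy $y$ *agrees* with $N$ if $N(s,b)=N(s)y(b|s)$ for all $s,b$. The Bayes envelope and its lower convex hull are

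$$\mathrm{BE}(N)=\inf_{y\text{ agrees with }N}\sum_sN(s)\max_x\rho^{x,y}(s),\qquad \mathrm{CBE}(N)=\inf_{N^1+\dots+N^m=N}\sum_i\mathrm{BE}(N^i).$$

For $\gamma=1$ these follow Mannor and Shimkin (2003), who show that BE itself is not attainable in general. The pieces $N^i$ range over all nonnegative vectors. Allowing only frequencies that the dynamics can generate would give a larger benchmark, which we do not treat.

Let $N_T(s,b)$ count the rounds $t\le T$ with $(s_t,b_t)=(s,b)$. The opponent's *empirical policy* $\bar y_T$ is any policy that agrees with $N_T$, and $\bar x_T$ is defined likewise. The learner's surplus and the envelope's surplus are

$$G_T=\sum_{t\le T}\big(r_t-\rho^*(s_t)\big),\qquad \Phi_T=\mathrm{CBE}(N_T)-\sum_{t\le T}\rho^*(s_t)\ \ge 0 .$$

The *envelope regret* is $\Phi_T-G_T=\mathrm{CBE}(N_T)-\sum_{t\le T}r_t$. With one state it would be the usual external regret.

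## 3 Refutation V-Learning Algorithm for Arbitrary Opponents

### 3.1 Review of adversarial bandits

We use any anytime bandit algorithm $\mathsf B$ with the following property. For each $n$ and $\delta'\in(0,1)$, against any adaptive sequence of payoff vectors $X_i\in[-1,1]^A$, with probability at least $1-\delta'$,

$$\max_a\sum_{i\le n}X_i(a)-\sum_{i\le n}X_i(a_i)\le c_0\sqrt{An}\,\ln(2A/\delta'). \tag{3}$$

Exp3-IX with decreasing step sizes satisfies (3) with an absolute constant $c_0$ (Neu, 2015, Theorem 1).

### 3.2 Refutation V-learning algorithm

The learner keeps a critic $h$ and a claimed payoff $u(s)$ for each state. It holds a claim until the bandit at that state falls significantly short of it. Given $\alpha\in(0,1]$ and $\delta\in(0,1)$, set

$$M=4H,\qquad \iota_t=\ln(8SAt/\delta),\qquad w(n,t)=(4c_0+3)M\sqrt{An}\,\iota_t .$$

The damping is $\beta=\alpha/(96H)$ if $(1-\gamma)L\le1/2$, and $\beta=0$ otherwise. To *restart* $s$ means to give it a fresh copy of $\mathsf B$ and set $n(s)=Z(s)=0$.

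**Algorithm 1** Refutation V-learning

Initialize $h\equiv0$ and $u\equiv1$. In each round $t$, with $s=s_t$:

1. If $t\in\{1,2,4,\dots\}$, set $u\leftarrow h+\max_{s'}(u(s')-h(s'))$ and restart every state.
2. Play the action chosen by the bandit at $s$, and observe $r_t$ and $s_{t+1}$.
3. Let $z_t=r_t+\gamma h(s_{t+1})-u(s)$, clipped to $[-M,M]$. Give the payoff $z_t/M$ to the bandit at $s$. Add $1$ to $n(s)$ and $z_t$ to $Z(s)$.
4. If $Z(s)\le-2w(n(s),t)$, the claim is *refuted*. With $\Delta=w(n(s),t)/n(s)$, set $u(s)\leftarrow u(s)-\Delta$ and $h(s)\leftarrow h(s)-(1-\beta)\Delta$, and restart $s$.

With Exp3-IX, the algorithm stores $\mathcal O(SA)$ numbers. Player 2 can run the same code on the rewards $1-r_t$.

## 4 Finite-Time Analysis of Refutation V-Learning

Below, $C$ denotes constants that depend at most on $c_0$.

**Theorem 1** (Envelope regret)**.** *Let Assumption 1 hold and put $R_\alpha(T)=C\alpha^{-1}\sqrt{H^3SAT}\,\iota_T^{3/2}$. Against every opponent, with probability at least $1-\delta$, Algorithm 1 satisfies the following for all $T$.*

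*(a) $G_T\ge(1-\alpha)\Phi_T-R_\alpha(T)$.*

*(b) If $\alpha\le\gamma\kappa\mu/L$, then $G_T\ge\Phi_T-R_\alpha(T)$. In particular, $\alpha=\gamma/(HL^2)$ gives*

$$\mathrm{CBE}(N_T)-\sum_{t\le T}r_t\le\widetilde{\mathcal O}\big(\gamma^{-1}L^2H^{5/2}\sqrt{SAT}\big).$$

*For $\gamma<1$, part (a) also holds without Assumption 1, with $L=\infty$.*

**Remark 1.** Stochastic bandits are a special case, so regret of order $\sqrt{AT}$ is unavoidable (Auer et al., 2002). A stationary opponent can be merged into the environment, which makes $\rho^*$ the best-response value. The learner therefore has $\widetilde{\mathcal O}(\sqrt T)$ regret against the best response to every stationary opponent.

**Technical Novelty.** An opponent who strengthens slowly can force polynomially many refutations, and each one restarts a bandit. Three ideas control this cost.

- Optimism pays for the restarts. A refutation that is small relative to the critic's current error costs only an $\alpha$ fraction of the surplus associated with that error. Large refutations are few (Lemma 7).
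- The envelope leaves room for that $\alpha$ fraction. An inaccurate critic has Bellman slack at some state. Another state leads there with probability at least $1/L$ under *every* action pair (Lemma 3). Each visit to this predecessor lowers the bound on the envelope.
- Damping removes the dependence on $(1-\gamma)^{-1}$. Its bias is proportional to the critic's error at the start of an epoch, and the previous epoch's surplus covers it.

We next ask how much a learner can gain from an exploitable opponent. Say that it *secures share $c$* in a game if, for some $R(T)=o(T)$, every $T$ and every opponent,

$$\mathbb P\big(G_T\ge c\,T\,\mathrm{Ex}(\bar y_T)-R(T)\big)\ge0.9 .$$

**Theorem 2** (Optimal share)**.**

*(a) Under Assumption 1, Algorithm 1 with $\alpha=\gamma/(HL^2)$ and $\delta=0.05$ secures share $\kappa\mu$, with $R(T)=\widetilde{\mathcal O}(\sqrt T)$.*

*(b) For every $\gamma\in(0,1]$ and $0<\mu\le1/400$, there are two games with $S=A=B=2$ and smallest stationary probability $\mu$ such that no learner secures a share above $C\kappa\mu$ in both. This holds even if the learner knows the transitions and sees the opponent's actions.*

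*(c) Under Assumption 1, a learner that knows the model can secure share $\mu$.*

Finally, the guarantees of two players combine. Superscripts indicate the player.

**Theorem 3** (Sample complexity without coordination)**.**

*(a) Let Assumption 1 hold, $T\ge16L^2\iota_T$ and $\theta\in(0,1]$. Suppose that each player $m$ uses any strategy satisfying $G_T^{(m)}\ge\theta\Phi_T^{(m)}-R_m$ with probability at least $1-\delta$. Then, with probability at least $1-3\delta$,*

$$\mathrm{Gap}(\bar x_T,\bar y_T)\le\frac{2(R_1+R_2)}{\theta\kappa\mu T}.$$

*If both players meet the guarantee of Theorem 1(a) with $\alpha=1/2$, gap $\epsilon$ is therefore reached after*

$$T=\widetilde{\mathcal O}\Big(\frac{H^3S\max\{A,B\}}{\kappa^2\mu^2\epsilon^2}+L^2\Big)\text{ rounds.} \tag{4}$$

*(b) Fix $\gamma$, $0<\mu\le1/2$, $T$ and $0<R\le2\kappa\mu T$. For every learner that outputs a stationary policy $\hat x$ after $T$ rounds, there are a two-state game with smallest stationary probability $\mu$ and a partner with the following properties. Against every strategy, the partner has envelope regret at most $R$ with probability at least $1-e^{-\mu T/3}$. Yet $\mathrm{Ex}(\hat x)\ge R/(40\kappa\mu T)$ with probability at least $1/4$.*

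**Remark on Improvement of Sample Complexity.** For the unnormalized gap of Chen et al. (2022), (4) is at most

$$\widetilde{\mathcal O}\Big(\frac{S\max\{A,B\}}{\mu^2(1-\gamma)^7\epsilon^2}+L^2\Big).$$

The exponent of $1/\epsilon$ falls from $5.5$ to $2$, which is optimal already for bandits (Mannor and Tsitsiklis, 2004). The exponent of $1/(1-\gamma)$ falls from $13.5$ to $7$, and the mixing time disappears. In exchange, the bound has an extra factor $S/\mu$ and the additive term $L^2$. Each player computes its output by counting its own actions.

## 5 Conclusion

In irreducible zero-sum Markov games, a model-free learner with private updates attains the convex Bayes envelope at rate $\sqrt T$. It collects an order-optimal share of any opponent's exploitability, and any two players with this guarantee reach equilibrium at rate $\epsilon^{-2}$. The convergence concerns empirical policies and not last iterates. It remains open to find the best powers of $L$, to remove the need to know $L$, and to treat the larger envelope mentioned in Section 2.2.

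# Appendix

## A Properties of the Game

Write $\mathrm{sp}(f)=\max f-\min f$. Define the advantage $\mathrm{Adv}(s,a,b)=Q_{h^*}(s,a,b)-\mathcal Th^*(s)$. For a mixed action $q$ of the opponent, let $\ell(s,q)=\max_a\mathrm{Adv}(s,a,q)\ge0$.

**Lemma 1.** *For every $y$ and $s$,*

$$\kappa\,\ell(s,y(s))\le\max_x\rho^{x,y}(s)-\rho^*(s)\le\max_{s'}\ell(s',y(s')). \tag{5}$$

*Consequently, $\Phi_T\ge\kappa\sum_sN_T(s)\,\ell(s,\bar y_T(s))\ge\kappa\,\mathrm{Ex}(\bar y_T)\min_sN_T(s)$.*

*Proof.* By (2), $\rho^{x,y}(s)-\rho^*(s)=\sum_{s'}d_s^{x,y}(s')\mathrm{Adv}(s',x,y)$. This gives the upper bound. For the lower bound, let $x$ maximize the advantage against $y$ at every state, and use (1).

By (5), the function

$$N\mapsto\sum_s\Big[N(s)\rho^*(s)+\kappa\max_a\sum_bN(s,b)\mathrm{Adv}(s,a,b)\Big]$$

is at most $\mathrm{BE}$. It is subadditive, so it is also at most $\mathrm{CBE}$. The last inequality follows from the upper bound in (5). □

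**Lemma 2.** *Suppose that $\mathcal Th\le h+g$ for a scalar $g$. Put $F=h-h^*$, $e=(1-\gamma)h+g-\rho^*$ and $\xi=h+g-\mathcal Th$. Then, for all $s,s'$,*

$$0\le e(s)\le\max\xi,\qquad F(s)-F(s')\le He(s).$$

*Proof.* Let $(x,y)$ be a saddle point of $Q_h$ at every state. By (2), $y$ holds every policy to at most $(1-\gamma)h+g$, and $x$ guarantees at least $(1-\gamma)h+g-\max\xi$. This proves the first claim.

Let $x^*$ be a maximin strategy for $Q_{h^*}$, and let $P'$ be the kernel of $(x^*,y)$. Then

$$h+g\ge Q_h(\cdot,x^*,y)\ge h^*+g^*+\gamma P'F .$$

Hence $\tilde F=F-F(s)$ satisfies $\tilde F\ge\gamma P'\tilde F-e(s)$ and $\tilde F(s)=0$. Iterating from $s'\ne s$ until the chain hits $s$ gives $\tilde F(s')\ge-e(s)\,\mathbb E_{s'}\sum_{k<\tau_s}\gamma^k\ge-He(s)$. □

Taking $(h,g)=(0,1)$ shows that $\mathrm{sp}(h^*)\le H$.

**Lemma 3.** *Under Assumption 1, each state $s'$ has a predecessor $\pi(s')\ne s'$ such that $P(s'|\pi(s'),a,b)\ge1/L$ for all $a,b$.*

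*Proof.* Otherwise every state $s\ne s'$ has an action pair that enters $s'$ with probability below $1/L$. Play these pairs. The hitting time of $s'$ from any other state then has mean above $L$. Such a state exists because $S\ge2$, which contradicts Assumption 1. □

**Lemma 4.** *Let Assumption 1 hold. Fix $s$, and let each $v_t\in[0,1]$ be determined before the actions of round $t$. For any strategies, with probability at least $1-\delta/(2S)$, for all $T$,*

$$\sum_{t\le T}v_t\mathbb 1\{s_t=s\}\ge\mu\sum_{t\le T}v_t-\mu L\Big(1+\sum_{t<T}|v_{t+1}-v_t|+\sqrt{T\iota_T}\Big).$$

*Proof.* Let $\varphi(s)=0$, and for $s'\ne s$ let $\varphi(s')\le L$ be the largest expected hitting time of $s$ from $s'$. This is a stochastic shortest path problem in which all policies are proper. Hence one pure stationary pair attains $\varphi$, and $\varphi(s')=1+\max_{a,b}P\varphi(s',a,b)$ for $s'\ne s$ (Bertsekas and Tsitsiklis, 1991). Also, $1+P\varphi(s,a,b)$ is the expected return time to $s$ under a stationary pair, so it is at most $1/\mu$. Therefore

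$$1+\big[P\varphi(s_t,a_t,b_t)-\varphi(s_{t+1})\big]+\big[\varphi(s_{t+1})-\varphi(s_t)\big]\le\mathbb 1\{s_t=s\}/\mu .$$

Multiply by $v_t$ and sum. By the Azuma–Hoeffding inequality, the first bracket contributes at least $-L\sqrt{T\iota_T}$, except with probability $\delta/(4ST^2)$. By summation by parts, the second contributes at least $-L-L\sum_{t<T}|v_{t+1}-v_t|$. A union bound over $T$ finishes the proof. □

Taking $v_t\equiv1$, with probability at least $1-\delta/2$,

$$\min_sN_T(s)\ge\mu\big(T-2L\sqrt{T\iota_T}\big)\quad\text{for all }T. \tag{6}$$

## B Critic Error Bounds

*Epoch $k$* consists of the rounds $2^k\le t<2^{k+1}$. A *stage* is the set of visits to one state between two restarts of that state. Let $h_t,u_t$ be the values used in Step 3 of round $t$, and define

$$g_t=\max_s\big(u_t(s)-h_t(s)\big),\qquad \sigma_t=h_t+g_t-u_t,\qquad \xi_t=h_t+g_t-\mathcal Th_t,$$

$$e_t=(1-\gamma)h_t+g_t-\rho^*,\qquad \varepsilon_k=\max_se_{2^k}(s).$$

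Thus $e_t$ is the critic's error and $\xi_t$ is its Bellman slack. Neither $h_t$ nor $g_t$ ever increases. So $e_t$ is nonincreasing and $e_t+\rho^*\le1$. Before clipping,

$$z_t=r_t-\rho^*(s_t)-e_t(s_t)+\sigma_t(s_t)+\gamma\big(h_t(s_{t+1})-h_t(s_t)\big). \tag{7}$$

Let $\bar z_t(a)$ be the mean of the clipped payoff that action $a$ would receive in round $t$, given the past and $b_t$.

**Lemma 5.** *With probability at least $1-\delta/2$, the following holds for all $t$. If $I$ is the part of the stage of round $t$ up to and including $t$, then*

$$\max_a\sum_{i\in I}\bar z_i(a)\le\sum_{i\in I}z_i+w(|I|,t). \tag{8}$$

*Proof.* In each round $i$, draw an outcome for every action $a$ from the law of $(s_i,a,b_i)$, independently of $a_i$, and reveal the outcome of $a_i$. This does not change the process, and it gives each bandit an adaptive sequence of payoff vectors.

Fix the first round $t_0$ of a stage and a length $n$. Pad the stage with zero payoffs if it ends early, and let $\delta'=\delta/(16t_0^2n^2)$. Inequality (3) fails with probability at most $\delta'$. Except with a further probability $\delta'$, the sum of $\bar z_i(a)$ exceeds the sum of the drawn payoffs of $a$ by at most $M\sqrt{2n\ln(A/\delta')}$, for every $a$.

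Since $t_0,n\le t$, we have $\ln(2A/\delta')\le4\iota_t$, which gives (8). The failure probabilities sum to less than $\delta/2$. □

The rest of this appendix works on the event of Lemma 5.

**Lemma 6.** *Throughout epoch $k$, including immediately after each update, the following hold.*

*(i) $\mathcal Th\le u$.*

*(ii) $0\le\sigma\le4\beta H\varepsilon_k$. If $\beta>0$, then also $U:=u_{2^k}-u\le100H\varepsilon_k/\alpha$.*

*(iii) No possible payoff is clipped. In particular, $\bar z_t(a)=Q_{h_t}(s_t,a,b_t)-u_t(s_t)$.*

*Proof.* Property (i) holds initially. Assume that it has held so far, so that Lemma 2 applies to all critics up to now.

If $\beta=0$, then $u-h\equiv1$ and $\sigma=0$. If $\beta>0$, the update rule gives

$$h=h_{2^k}-(1-\beta)U,\qquad g=g_{2^k}-\beta\min U,\qquad \sigma=\beta(U-\min U).$$

Lemma 2, applied to $h$ and $h_{2^k}$, gives $(1-\beta)\,\mathrm{sp}(U)\le2H\varepsilon_k$. Hence $\mathrm{sp}(U)\le4H\varepsilon_k$. Moreover, $\beta\min U\le e_{2^k}(s)-e(s)\le\varepsilon_k$ for any $s$. These bounds prove (ii).

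In particular, $0\le\sigma\le1$. We also have $0\le\rho^*+e\le1$ and $\mathrm{sp}(h)\le\mathrm{sp}(h^*)+H\le2H$. By (7), every possible payoff has absolute value at most $2+2H\le M$. This proves (iii).

It remains to show that the next update preserves (i). Step 1 only raises $u$. Suppose that a stage $I$ at $s$ is refuted, and let $q$ be the opponent's empirical action in $I$. The new critic $h$ is at most $h_i$ for all $i\in I$. By (8), (iii) and the test in Step 4,

$$\mathcal Th(s)\le\max_aQ_h(s,a,q)\le\max_a\frac1{|I|}\sum_{i\in I}Q_{h_i}(s,a,b_i)\le u_{\rm old}(s)-\Delta .$$

At the other states, (i) persists because $\mathcal T$ is monotone. □

Fix $T$ and truncate all stages at $T$. Let stage $j$ have rounds $I_j$, length $n_j\ge1$, payoff sum $Z_j$ and width $w_j=w(n_j,\max I_j)$. The test did not fire before the last round of the stage, and $M\le w_j$. Hence $Z_j+3w_j\ge0$. With $k(t)$ the epoch of round $t$, define

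$$E=\sum_{t\le T}e_t(s_t),\qquad W=\sum_jw_j,\qquad Y=\sum_j(Z_j+3w_j),\qquad \Sigma=\sum_{t\le T}4\beta H\varepsilon_{k(t)}.$$

All four are nonnegative. The sizes $\Delta_j=w_j/n_j$ of the refutations sum to at most $W$.

**Lemma 7.** $2\Sigma+5W\le\alpha E+C\alpha^{-1}\sqrt{H^3SAT}\,\iota_T^{3/2}$.

*Proof.* We define *cheap* stages so that $2\Sigma+5\sum_{j\text{ cheap}}w_j\le\alpha E$, and then count the other stages.

*Case $\beta=0$.* Here $\Sigma=0$ and $(1-\gamma)^{-1}\le2H$. The error at the state of stage $j$ has a constant value $e^{j}$ during the stage. Call the stage cheap if $w_j\le\alpha e^{j}n_j/5$. The required inequality is then immediate.

A refutation lowers that error by $(1-\gamma)\Delta_j$, and the error stays nonnegative. So every refuted stage has $1\ge e^{j}\ge(1-\gamma)M/T\ge1/T$. If the stage is not cheap, the refutation multiplies the error by at most $1-\alpha(1-\gamma)/5$. Each state therefore has at most $1+10H\alpha^{-1}\ln T$ refuted stages that are not cheap.

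*Case $\beta>0$.* Here $(1-\gamma)H\le1/2$. Lemma 2 gives $e_t(s)-e_t(s')\le(1-\gamma)He_t(s)\le e_t(s)/2$, so $\min e_t\ge\frac12\max e_t$. By monotonicity, each of the $2^{k-1}$ rounds $t$ of epoch $k-1$ has $e_t(s_t)\ge\varepsilon_k/2$. Also, $\varepsilon_0\le2e_1(s_1)$. Therefore

$$\sum_{t\le T}\varepsilon_{k(t)}\le\sum_{k\le k(T)}2^k\varepsilon_k\le6E .$$

It follows that $2\Sigma\le48\beta HE=\alpha E/2$.

Call a stage in epoch $k$ cheap if $w_j\le\alpha\varepsilon_kn_j/60$. Then $5\sum_{j\text{ cheap}}w_j\le\alpha E/2$. Any other refuted stage raises $U$ at its state by more than $\alpha\varepsilon_k/60$. By Lemma 6(ii), there are at most $6000H/\alpha^2$ such stages per state and epoch. If $\varepsilon_k=0$, there are none.

In both cases, at most one stage per state and epoch is unrefuted. Hence at most $J=CSH\iota_T/\alpha^2$ stages are not cheap. Their lengths sum to at most $T$. By the Cauchy–Schwarz inequality, their widths sum to at most $CM\iota_T\sqrt{AJT}$. □

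## C Proof of Theorem 1

We work on the event of Lemma 5.

**Step 1: the learner's surplus.** Since $h_1=0$ and $h_{T+1}\le0$,

$$\sum_{t\le T}\big(h_t(s_{t+1})-h_t(s_t)\big)=h_{T+1}(s_{T+1})+\sum_{t\le T}(h_t-h_{t+1})(s_{t+1})\le W.$$

Summing (7) and using $\sum_tz_t=Y-3W$ gives

$$G_T\ge Y+E-\Sigma-4W. \tag{9}$$

**Step 2: the envelope's surplus.** Define

$$m_t=\min_{a,b}\sum_{s'\ne s_t}P(s'|s_t,a,b)\,\xi_t(s')\ \ge0 .$$

We claim that

$$\Phi_T\le Y+E+\Sigma-\gamma\kappa\sum_{t\le T}m_t. \tag{10}$$

Fix a stage $j$ at state $s$ in epoch $k$. Let $q$ be the opponent's empirical action in it, and let $g$ be the value of $g_t$ in its first round. Both $h_t(s)$ and $u_t(s)$ are constant on $I_j$. For $t\in I_j$, put

$$f_t(s)=h_t(s),\qquad f_t(s')=h_t(s')-\xi_t(s')\quad(s'\ne s),$$

and let $f=\min_{t\in I_j}f_t$ pointwise. Since $f\le h_t$, for $s'\ne s$ we have

$$\mathcal Tf(s')\le\min_{t\in I_j}\mathcal Th_t(s')=\min_{t\in I_j}\big(f_t(s')+g_t\big)\le f(s')+g .$$

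At $s$ we have $Q_f(s,a,b_t)\le Q_{h_t}(s,a,b_t)-\gamma m_t$ and $u_t(s)\le f(s)+g$. So (8) gives

$$\max_aQ_f(s,a,q)\le f(s)+g+\frac1{n_j}\Big(Z_j+3w_j-\gamma\sum_{t\in I_j}m_t\Big).$$

Let $y$ play $q$ at $s$ and a minimax strategy for $Q_f$ elsewhere. This policy agrees with the count vector $N^j$ of the stage, which is supported on $s$. Apply (2) with $f$. Since $\kappa\le d_s^{x,y}(s)\le1$ and $Z_j+3w_j\ge0$,

$$\mathrm{BE}(N^j)\le n_j\big[(1-\gamma)f(s)+g\big]+Z_j+3w_j-\gamma\kappa\sum_{t\in I_j}m_t .$$

For $t\in I_j$, the bracket equals $\rho^*(s)+e_t(s)+g-g_t$. The difference $g-g_t$ is the decrease of $\sigma(s)$ since the stage began, so it is at most $4\beta H\varepsilon_k$. Since $\mathrm{CBE}(N_T)\le\sum_j\mathrm{BE}(N^j)$, summing over stages proves (10).

**Step 3: part (a).** By (9) and (10),

$$G_T-(1-\alpha)\Phi_T\ge\alpha E-2\Sigma-4W .$$

Lemma 7 completes the proof. When $\gamma<1$ and $L=\infty$, we have $\beta=0$ and may take $\kappa=1-\gamma$. No step so far then uses Assumption 1.

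**Step 4: part (b).** Let $v_t(s')$ be $\xi_t(s')$ clipped to $[0,1]$. Lemmas 3 and 2 give, respectively,

$$m_t\ge\frac1L\sum_{s'}v_t(s')\,\mathbb 1\{s_t=\pi(s')\},\qquad \sum_{s'}v_t(s')\ge e_t(s_t).$$

A refutation of size $\Delta$ lowers each coordinate of $h+g$ and of $\mathcal Th$ by an amount in $[0,\Delta]$. Nothing else changes $\xi$. So each sequence $v_t(s')$ has total variation at most $W$.

Apply Lemma 4 to $v_t(s')$ and the state $\pi(s')$, for each $s'$, and use $S\mu\le1$. Except with a further probability $\delta/2$, for all $T$,

$$\sum_{t\le T}m_t\ge\frac\mu LE-1-W-\sqrt{T\iota_T}.$$

Combining this with (9) and (10) gives

$$\Phi_T-G_T\le2\Sigma+5W-\frac{\gamma\kappa\mu}{L}E+1+\sqrt{T\iota_T}.$$

If $\alpha\le\gamma\kappa\mu/L$, Lemma 7 bounds the right side by $R_\alpha(T)$. The choice $\alpha=\gamma/(HL^2)$ qualifies because $\kappa\ge1/H$ and $\mu\ge1/L$. □

## D Proof of Theorem 2

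**Part (a).** Combine Theorem 1(b), Lemma 1 and (6), and use $\mathrm{Ex}\le1$.

**Part (b).** The states are $0$ and $1$. The learner's action *hold* changes the state with probability $p=\mu/(2-2\mu)\le\mu$, and its action *switch* changes it with probability $1/2$. The opponent does not affect the transitions. The smallest stationary probability is $p/(p+1/2)=\mu$.

Put $\lambda=1-\gamma+2\gamma p\le\min\{1,3\kappa\}$. In the game $\Gamma$, the reward is $1/2$ plus one eighth of the following entry.

| Opponent | 0, hold | 0, switch | 1, hold | 1, switch |
|---|---|---|---|---|
| soft | $0$ | $-3$ | $4\lambda$ | $1$ |
| hard | $0$ | $-1/8$ | $-1$ | $0$ |

In the game $\Gamma'$, the action hard is a copy of soft. We measure all payoffs in the units of the table, which does not change shares. In $\Gamma$, both one-step games have value zero, so $h^*=0$ and $\rho^*=0$.

Suppose that a learner secures a share $c\ge0$ in both games. We fix $\mu,\gamma$ and let $T\to\infty$. All martingale terms below have bounded increments, so they are $o(T)$ with probability $1-o(1)$.

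*The learner rarely switches against soft.* In $\Gamma'$, the equation $\mathcal Th^*=h^*+g^*$ is solved by $h^*=(0,4)$ and $g^*=4\gamma p$. Indeed, hold has $Q_{h^*}$-values $4\gamma p$ and $4+4\gamma p$ at the two states, while switch has $-3+2\gamma$ and $1+2\gamma$. Thus hold has advantage $0$ and switch has advantage at most $-1$.

The surplus $G_T$ equals $\sum_t\mathrm{Adv}(s_t,a_t,b_t)$ up to a martingale and a bounded term. With probability $0.9$, we have $G_T\ge-o(T)$. Hence, against soft, the learner switches only $o(T)$ times with probability at least $0.9-o(1)$.

*The opponent in $\Gamma$.* Let it play soft for $T_1=\lceil24pT\rceil$ rounds and hard afterwards. The first phase has the same law as in $\Gamma'$. So, with probability at least $0.8-o(1)$, it contains $o(T)$ switches and the share guarantee holds at time $T$. We work on this event.

The first phase earns at most $4\lambda T_1+o(T)$, and no round of the second phase earns a positive amount. Therefore

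$$G_T\le4\lambda T_1+o(T)\le288\,\kappa\mu T+o(T). \tag{11}$$

*The empirical policy is exploitable.* In any interval, the numbers of moves $0\to1$ and $1\to0$ differ by at most one. In the first phase, each state therefore has $T_1/2+o(T)$ visits.

In the second phase, let $n_{0s},n_{1h},n_{1s}$ count the switches at $0$, the holds at $1$ and the switches at $1$. The bound $G_T\ge-o(T)$ and the balance of moves give

$$n_{0s}/8+n_{1h}\le4\lambda T_1+o(T),\qquad n_{1s}/2\le pT+n_{0s}/2+o(T).$$

So the second phase visits state $1$ at most $(1/12+32\lambda)T_1+o(T)$ times. Let $f_s=\bar y_T(\text{soft}\,|s)$ and take $T$ large.

- If $\lambda\le1/100$, then $f_1\ge1/2$ and $f_0\le12p/(1-24p)+o(1)\le1/24$. Always switching earns at least $1/2$ at state $1$ and at least $-1/4$ at state $0$. Started at state $1$, its occupancy of that state is $1-\gamma/2\ge1/2$. Hence $\mathrm{Ex}(\bar y_T)\ge1/8$.
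- If $\lambda>1/100$, then $\kappa>1/300$ and $f_1\ge1/70$. By (5), $\mathrm{Ex}(\bar y_T)\ge\kappa f_1\ge1/21000$.

In both cases, the share guarantee and (11) force $c\le C\kappa\mu$.

**Part (c).** Run one copy of $\mathsf B$ at each state, without restarts, on the payoffs

$$r_t-\rho^*(s_t)+\gamma\big(h^*(s_{t+1})-h^*(s_t)\big)\in[-M,M],$$

divided by $M$. Their sum is within $H$ of $G_T$. The conditional mean payoff of action $a$ is $\mathrm{Adv}(s_t,a,b_t)$. The argument of Lemma 5 therefore gives $G_T\ge\sum_sN_T(s)\ell(s,\bar y_T(s))-o(T)$. By (5) and (6), this is at least $\mu T\,\mathrm{Ex}(\bar y_T)-o(T)$. □

## E Proof of Theorem 3

**Part (a).** The game is zero-sum, so $G_T^{(1)}+G_T^{(2)}=0$. Adding the two guarantees gives $\theta(\Phi_T^{(1)}+\Phi_T^{(2)})\le R_1+R_2$. By (6), every state has at least $\mu T/2$ visits. Lemma 1, applied to each player, gives

$$\Phi_T^{(1)}+\Phi_T^{(2)}\ge\tfrac12\kappa\mu T\big(\mathrm{Ex}(\bar y_T)+\mathrm{Ex}(\bar x_T)\big).$$

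This proves the gap bound. Substituting $\theta=1/2$ and each player's $R_{1/2}(T)$ proves (4).

**Part (b).** Put $\eta=R/(4\kappa\mu T)\le1/2$. We define four games, indexed by $(\omega_0,\omega_1)\in\{0,1\}^2$. The states and the learner's actions are $\{0,1\}$, and play starts at $0$. The partner may *idle* or *attack*. By default, the reward is $1/2$ and the next state is $1$ with probability $\mu$. The only exceptions occur when the partner attacks at $s$ and the learner does not play $\omega_s$:

- at state $0$, the next state is $1$ with probability $1/2$;
- at state $1$, the reward is $1/2-\eta$.

Each game has value $1/2$ and smallest stationary probability $\mu$.

Let the partner always idle, so that $G_T^{(2)}=0$. To bound its envelope, split the learner's action counts by state. Complete each piece to a policy that plays $\omega_{s'}$ at the other state $s'$. The piece at state $0$ has no surplus. The piece at state $1$ has surplus at most $\eta(1-\gamma+\gamma\mu)\le2\kappa\eta$ per visit. By the Chernoff bound, $N_T(1)\le2\mu T$ with probability at least $1-e^{-\mu T/3}$. On that event, $\Phi_T^{(2)}\le4\kappa\mu\eta T=R$.

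The output $\hat x$ has the same law in all four games. So in one of them, with probability at least $1/4$, we have $\hat x(\omega_s|s)\le1/2$ at both states. Against such a policy, always attacking moves from $0$ to $1$ with probability at least $1/4$. The expected return time to state $1$ is then at most $5$, so $d_1(1)\ge1/5$ by the identity in (1). Each visit to state $1$ costs the learner at least $\eta/2$. Hence $\mathrm{Ex}(\hat x)\ge\eta/10=R/(40\kappa\mu T)$. □

## F Summary of Comparison

Table 1 lists results for learning along one trajectory. Rates omit logarithms and game parameters. The bounds of Cai et al. (2023) and Zhang (2026) hold for the policies actually played, which is a stronger requirement on the output than ours.

**Table 1.**

| Work | Unknown model, hidden actions | Requirement on the partner | Samples for gap $\epsilon$ | Envelope regret |
|---|---|---|---|---|
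| Mannor and Shimkin (2003) | No | – | – | $o(T)$ |
| Wei et al. (2021) | Yes | Same protocol | $\epsilon^{-8}$ | – |
| Chen et al. (2022) | Yes | Same protocol | $\epsilon^{-5.5}$ | – |
| Cai et al. (2023) | Yes | Same protocol | $\epsilon^{-9-\nu}$, any $\nu>0$ | – |
| Arslantas et al. (2023) | Yes | Same family; small $\gamma$ if step sizes differ | Asymptotic | – |
| Zhang (2026) | Yes | Same protocol | $\epsilon^{-4}$ | – |
| **This work** | Yes | Any strategy with $\widetilde{\mathcal O}(\sqrt T)$ envelope regret | $\epsilon^{-2}$ | $\sqrt T$ |
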